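\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Zn}{\mathbb{Z}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pf}{\mathcal{P}_{\mathrm f}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Xc}{X_{\mathrm c}}
\newcommand{\Xs}{X_{\mathrm s}}
\newcommand{\He}{{\mathsf H}}
\newcommand{\Tr}{{\mathsf T}}
\newcommand{\mean}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}

\title{Oversampling Lower Bounds for the Randomized Complex SVD from the Divisors of the Snapshot Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

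\begin{document}
\maketitle

\begin{abstract}
Reduced models of Hamiltonian systems keep their structure if the reduced basis is symplectic. The randomized complex SVD (rcSVD) computes such a basis of size $2k$ from $n$ snapshots, using a Fourier sketch with $l$ columns and $q$ power iterations. We ask how large $l$ must be for an error bound with rate $(\sigma_{r+1}/\sigma_k)^{4q}$ to hold for all snapshot matrices with some finite constant. The case $r=k$ is quasi-optimality. For $2\le r\le n/2$ and failure probability below $1/2$, we construct examples that force $l-r\ge\lfloor c\Delta\rfloor$, where $\Delta$ is the maximum of $\min(\sqrt{rd},r^2/d)$ over the divisors $1<d<n$ of $n$. In particular, the bound with $r=l$ in the preprint of Herkert et al.\ fails for every composite $n$ when $k\ge5$ and $Cn^{1/4}\le l\le n/2$. If also $r\le n^{5/6}$ and the failure probability is fixed, the lower bound is nearly sharp: $l-r=n^{o(1)}(\Delta+1)$ suffices in exact arithmetic, with a finite but very large constant. The proof is a random version of Chebotarev's theorem for Fourier matrices of arbitrary order. It also reduces the known sufficient size $O(r\log r)$ to $(1+o(1))r$, except for a set of $n$ whose upper density tends to zero as $r$ grows.
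\end{abstract}

\section{Introduction}

Many conservative physical processes are modelled by Hamiltonian systems. After discretization these systems are often too large for repeated simulation, and model order reduction (MOR) replaces them by small surrogates built from solution snapshots. The surrogate is again Hamiltonian if the reduced basis is symplectic. A standard choice is the complex SVD (cSVD) \cite{PM}, which is optimal among symplectic bases with orthonormal columns \cite{BBH}. Its randomized variant, the rcSVD, lowers the offline cost by sketching the $n$ snapshots with a subsampled randomized Fourier transform (SRFT) \cite{HMT}.

Herkert, Buchfink, Haasdonk, Rettberg and Fehr \cite{H} give two error bounds for the rcSVD. The first is quasi-optimality, for a sketch size $l$ of order at least $k\log k$. The second adapts a result of Gu \cite{Gu}, in which power iterations converge at a rate set by the singular value $\sigma_{l-s+1}$. For Gaussian sketches a constant $s$ is enough, and \cite[Theorem~2]{H} states the bound for the SRFT with $s=0$. Both bounds thus concern one quantity: the number $s$ of extra samples that the SRFT needs to capture $r=l-s$ singular directions.

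Earlier work describes the extreme cases. A sketch size $O((r+\log n)\log r)$ suffices for every $n$ \cite{HMT,T11}. A coupon collector example shows that order $r\log r$ is necessary for suitable multiples $n$ of $r$; see \cite[Remark~11.2]{HMT} and \cite{BLM}. For prime $n$, Chebotarev's theorem says that no minor of the Fourier matrix vanishes \cite{Tao}. For prime powers, the sampling sets with this property are those that are uniformly distributed modulo each divisor \cite{ACM,OSW}. For general $n$, Meshulam \cite{Me} bounds the support of a function with $r$ frequencies in terms of the two divisors next to $r$. Recent work addresses the logarithm through a second round of randomization, which changes the sketch \cite{EKN,Y}. To our knowledge, the number of extra samples needed by the plain SRFT of general composite length has not been determined.

We relate this number to
\begin{equation}\label{eq:Delta}
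\Delta(n,r):=\max_{d\mid n,\ 1<d<n}\ \min\Big(\sqrt{rd},\ \frac{r^2}{d}\Big),
\end{equation}
with $\Delta:=0$ for prime $n$. All results concern worst-case snapshot matrices and exact arithmetic, and the constant in the error bound may be any finite number. This freedom strengthens the lower bounds. It also means that the upper bounds identify convergence rates and do not give practical constants. We make the following contributions:
\begin{enumerate}
\item For $2\le r\le n/2$ and failure probability below $1/2$, at least $\lfloor c\Delta(n,r)\rfloor$ extra samples are necessary (Theorem~\ref{thm:lower}). Hence \cite[Theorem~2]{H} is false as stated. We locate the gap and give a valid replacement.
\item If also $r\le n^{5/6}$ and the failure probability is fixed, then $n^{o(1)}(\Delta(n,r)+1)$ extra samples are sufficient (Theorem~\ref{thm:main}). This rests on a new rank theorem for random Fourier submatrices of arbitrary order (Theorem~\ref{thm:upper}).
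\item Except for a set of $n$ whose upper density tends to zero as $r\to\infty$, at most $r/\log r$ extra samples are needed (Corollary~\ref{cor:typical}). The rank failure behind the $r\log r$ lower bound is therefore exceptional.
\end{enumerate}

Section~\ref{sec:setting} recalls the method. Section~\ref{sec:reduction} reduces the error bounds to a rank condition. The examples are constructed in Section~\ref{sec:lower}, and their near-optimality is proved in Section~\ref{sec:upper}. Section~\ref{sec:consequences} draws consequences for particular snapshot counts, and Section~\ref{sec:conclusion} concludes.

\section{Randomized Symplectic Basis Generation}\label{sec:setting}

This section fixes the notation and defines the quantity to be estimated. Logarithms are natural, and $c,C,C_0,C_1,\dots$ are positive absolute constants. We write $\varphi$ for Euler's function and $\tau(n)$ for the number of divisors of $n$.

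\subsection{The cSVD and the rcSVD}

Let $\Xs=[Q;P]\in\mathbb R^{2N\times n}$ collect snapshots of a parametric Hamiltonian system, split into positions and momenta. Every real matrix of this size can occur, since its columns can be taken as parameter-dependent initial values. Appending zero rows to $Q$ and $P$ changes nothing below, so we assume $N\ge n$ and write
\[
\Xc:=Q+\mathrm iP=U\Sigma W^\He .
\]
Here $W\in\mathbb C^{n\times n}$ is unitary, $U$ has orthonormal columns $u_j$, and the singular values are $\sigma_1\ge\dots\ge\sigma_n\ge\sigma_{n+1}:=0$.

A matrix $U_{\mathrm c}=V_Q+\mathrm iV_P$ with $k$ orthonormal columns defines the ortho-symplectic basis $V=[V_Q,-V_P;V_P,V_Q]$. It satisfies $\|\Xs-VV^\Tr\Xs\|_F=\|\Xc-U_{\mathrm c}U_{\mathrm c}^\He\Xc\|_F$; see \cite[Section~3]{H}. The cSVD takes $U_{\mathrm c}=[u_1,\dots,u_k]$ and has squared error $\sum_{j>k}\sigma_j^2$.

We index the snapshots by $\Zn$ and put $\omega=e^{-2\pi\mathrm i/n}$. The SRFT is $\Omega=\sqrt{n/l}\,DFR$, where
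\begin{itemize}
\item $D$ is diagonal, with independent entries that are uniform on the unit circle;
\item $F=n^{-1/2}(\omega^{\alpha x})_{\alpha,x\in\Zn}$;
\item $R$ selects the columns in a uniformly random set $T\subset\Zn$ of size $l$, independently of $D$.
\end{itemize}
The rcSVD forms $Y=\Xc(\Xc^\He\Xc)^q\Omega$ and the orthogonal projector $P_Y$ onto its range. It takes for $U_{\mathrm c}$ the $k$ leading left singular vectors of $P_Y\Xc$. We denote its excess error by
\[
\Err_q:=\|\Xs-V_{\mathrm{rcSVD}}V_{\mathrm{rcSVD}}^\Tr\Xs\|_F^2-\sum_{j>k}\sigma_j^2 .
\]

\subsection{The form of the error bounds}

For $k\le r\le l\le n$ and $\sigma_k>0$ we consider bounds of the form
\begin{equation}\label{eq:bound}
\Err_q\le A\,\sigma_{r+1}^2\Big(\frac{\sigma_{r+1}}{\sigma_k}\Big)^{4q}.
\end{equation}
For $r=k$ this implies quasi-optimality with factor $1+A$. In \cite[Theorem~2]{H}, the bound \eqref{eq:bound} is asserted with $r=l$, $A=6kn/l$ and failure probability $2/k$, whenever
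\begin{equation}\label{eq:range}
4\big(\sqrt k+\sqrt{8\log(kn)}\big)^2\log k\le l\le n.
\end{equation}

\begin{definition}
Fix $k\le r\le n$, $q\ge0$ and $0<\delta<1$. A sketch size $l\ge r$ is called sufficient if there is a finite $A$ for which the supremum, over all $\Xs$ with $\sigma_k>0$, of the probability that \eqref{eq:bound} fails is less than $\delta$. The number $A$ may depend on $n,k,r,l,q,\delta$. The overhead $s_\delta(n,r)$ is the least value of $l-r$ over all sufficient $l$.
\end{definition}

The next section shows that the overhead depends neither on $k$ nor on $q$.

\section{Reduction of the Error Bounds to a Rank Condition}\label{sec:reduction}

Let $F_{S,T}$ be the submatrix of $F$ with rows $S$ and columns $T$, and put
\[
\Pf(n,l,r):=\max_{S\subset\Zn,\ |S|=r}\Prob(\rank F_{S,T}<r).
\]
This is non-increasing in $l$, non-decreasing in $r$, and zero for $l=n$. We first turn a rank deficiency into slow convergence.

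\begin{lemma}[Slow convergence]\label{lem:slow}
Let $k\le r\le l$ and $0<\varepsilon<1$. For all prescribed $\sigma_1\ge\dots\ge\sigma_n>0$ there is a snapshot matrix with these singular values such that, with probability at least $\Pf(n,l,r)-\varepsilon$,
\[
\Err_q\ge\frac{\varepsilon^2}{r^2}\,(\sigma_k^2-\sigma_{k+1}^2)\Big(\frac{\sigma_r}{\sigma_k}\Big)^{4q+2}\qquad\text{for all }q\ge0 .
\]
\end{lemma}

\begin{proof}
Let $S$ attain the maximum in $\Pf$. Choose $W$ so that its first $r$ columns vanish outside the rows $S$ and form a unitary $r\times r$ Fourier matrix on these rows. The matrix $U$ is arbitrary.

Fix $T$ with $\rank F_{S,T}<r$. There is a unit vector $z$ supported on $S$ with $z^\He FR=0$. The unit vector $y=W^\He Dz$ has $y_j=0$ for $j>r$. The vector $g=U\Sigma^{-(2q+1)}y$ satisfies $g^\He Y=\sqrt{n/l}\,z^\He FR=0$. Put $a_j=\|U_{\mathrm c}^\He u_j\|^2$. Since $\range U_{\mathrm c}\subset\range Y$,
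\[
1-a_k\ge\frac{|g^\He u_k|^2}{\|g\|^2}\ge|y_k|^2\Big(\frac{\sigma_r}{\sigma_k}\Big)^{4q+2}.
\]
From $\sum_ja_j\le k$ we get $\sum_{j>k}a_j\le\sum_{j\le k}(1-a_j)$, and hence
\[
\Err_q=\sum_{j\le k}\sigma_j^2(1-a_j)-\sum_{j>k}\sigma_j^2a_j\ge(\sigma_k^2-\sigma_{k+1}^2)(1-a_k).
\]
Some $\alpha\in S$ has $|z_\alpha|\ge r^{-1/2}$. Given the other phases, $y_k$ is uniform on a circle of radius at least $1/r$ as $D_{\alpha\alpha}$ varies. Thus $|y_k|<\varepsilon/r$ has probability at most $\arcsin(\varepsilon)/\pi\le\varepsilon$.
\end{proof}

In this example $Y$ always has rank $l$, so the effect does not depend on how rank-deficient sketches are handled. For the converse, split $W=[W_1,W_2]$ after $r$ columns and put $\Omega_i=W_i^\He DFR$.

\begin{lemma}[Fast convergence]\label{lem:fast}
If $\Omega_1$ has rank $r$, then \eqref{eq:bound} holds for all $q$ with $A=k\|\Omega_1^\dagger\|_2^2$. For each $\varepsilon>0$ there is a finite $A_0(n,\varepsilon)$ such that, for every $W$, the matrix $\Omega_1$ has rank $r$ and $\|\Omega_1^\dagger\|_2\le A_0$ with probability at least $1-\Pf(n,l,r)-\varepsilon$.
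\end{lemma}

\begin{proof}
The first statement is a form of Gu's bound \cite{Gu}. The matrix $U_{\mathrm c}U_{\mathrm c}^\He\Xc$ is a best rank-$k$ approximation of $\Xc$ with columns in $\range Y$. Comparing it with the projection of the truncated SVD onto $\range Y$ gives
\[
\Err_q\le\sum_{j\le k}\sigma_j^2\dist(u_j,\range Y)^2 .
\]
The $j$-th column of $\sqrt{l/n}\,Y\Omega_1^\dagger$ differs from $\sigma_j^{2q+1}u_j$ by at most $\sigma_{r+1}^{2q+1}\|\Omega_2\|_2\|\Omega_1^\dagger\|_2$. Since $\|\Omega_2\|_2\le1$, the first statement follows.

By the Cauchy--Binet formula, some set $S$ of $r$ rows of $W_1$ has a determinant of modulus at least $2^{-n}$. Let $\gamma$ be the least modulus of a nonzero minor of $F$. Fix $T$ with $\rank F_{S,T}=r$, and $T'\subset T$ with $\det F_{S,T'}\ne0$. Again by Cauchy--Binet, $f=\det(W_1^\He DF_{\Zn,T'})$ is affine in each phase, and its coefficient of $\prod_{\alpha\in S}D_{\alpha\alpha}$ has modulus at least $2^{-n}\gamma$.

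For a uniform phase $\zeta$, Jensen's formula gives $\E\log|a+b\zeta|=\log\max(|a|,|b|)$. Applying it to one phase at a time yields $\E\log|f|\ge\log(2^{-n}\gamma)$. All singular values of $W_1^\He DF_{\Zn,T'}$ are at most $1$, so $|f|\le\sigma_r(\Omega_1)\le1$. Markov's inequality for $-\log|f|$ gives the claim with $A_0=(2^n/\gamma)^{1/\varepsilon}$.
\end{proof}

\begin{proposition}\label{prop:reduction}
For all $k\le r$ and $q\ge0$, the sketch size $l$ is sufficient if and only if $\Pf(n,l,r)<\delta$. Moreover, $s_\delta(n,k)$ is the least oversampling $l-k$ for which the rcSVD is quasi-optimal with some finite factor and worst-case failure probability below $\delta$.
\end{proposition}

\begin{proof}
If $\Pf<\delta$, apply Lemma~\ref{lem:fast} with $\varepsilon<\delta-\Pf$. Otherwise apply Lemma~\ref{lem:slow} with $\sigma_j=2$ for $j\le k$, $\sigma_j=1$ for $k<j\le r$, and $\sigma_j=\eta$ for $j>r$. As $\eta\to0$, the lower bound stays away from zero and the right side of \eqref{eq:bound} tends to zero. For $r=k$, the cSVD error tends to zero as well. For any finite constant, the worst-case failure probability is therefore at least $\Pf-\varepsilon$ for every $\varepsilon>0$.
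\end{proof}

\section{Lower Bounds on the Oversampling}\label{sec:lower}

We now construct bad sets $S$ from a divisor $1<d<n$ of $n$. Let $\Gamma$ be the subgroup of $\Zn$ of order $d$. Let $m_a$ be the number of elements of $T$ that are congruent to $a$ modulo $d$. A small divisor does harm through a class with too few samples, and a large divisor through repeated classes. The sets we use also underlie the deterministic conditions in \cite{ACM,OSW}. Our task is to estimate their cost under random sampling.

\begin{lemma}[Underfilled classes]\label{lem:classes}
If $d\le r\le l$ and $b=\lfloor r/d\rfloor$, then $\Pf(n,l,r)\ge1-\Prob(m_0\ge b)^d$. Moreover, for $l\le n-n/d$,
\begin{equation}\label{eq:empty}
\Prob(m_0=0)\ge\Big(1-\frac{n}{d(n-l)}\Big)^l .
\end{equation}
\end{lemma}

\begin{proof}
Let $S$ contain the $b$ distinct cosets $\Gamma,\Gamma+1,\dots,\Gamma+b-1$. If $m_a<b$, some nonzero polynomial $p$ of degree less than $b$ vanishes at $\omega^x$ for all $x\in T$ in the class $a$. Then
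\[
p(\omega^x)\sum_{\alpha\in\Gamma}\omega^{\alpha(x-a)}
\]
vanishes on all of $T$. It is a nontrivial combination of the functions $\omega^{\alpha x}$ with $\alpha\in S$, so $\rank F_{S,T}<r$.

Multivariate hypergeometric counts are negatively associated \cite{JP}, which gives $\Prob(\min_am_a\ge b)\le\Prob(m_0\ge b)^d$. Finally, $\Prob(m_0=0)=\prod_{i=0}^{l-1}\big(1-\frac{n/d}{n-i}\big)$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for $2\le r\le n/2$ and $0<\delta\le1/2$,
\[
s_\delta(n,r)\ge\lfloor c\,\Delta(n,r)\rfloor .
\]
\end{theorem}

\begin{proof}
Let $1<d<n$ divide $n$, and let $l=r+s$ with $1\le s+1\le c\min(\sqrt{rd},r^2/d)$. We take $c\le1/24$, so that $s\le r/24$ and $l\le3n/4$. By Proposition~\ref{prop:reduction} it suffices to show $\Pf(n,l,r)\ge1/2$.

\emph{Case $d\ge r$.} Take $S\subset\Gamma$. Columns of $F_{S,T}$ whose indices are congruent modulo $d$ coincide. Draw $T$ one element at a time, and call a draw a repetition if its class has occurred before. More than $s$ repetitions force $\rank F_{S,T}<r$.

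Suppose that $r/2\le j<r$ and that the first $j$ draws contain at most $s$ repetitions. Since $n/d\ge2$, the next draw is a repetition with conditional probability at least
\[
\frac{(j-s)n/d-j}{n-j}\ge\frac{j/2-s}{d}\ge\frac r{8d}.
\]
Hence $\Pf\ge\Prob(J\ge s+1)$, where $J$ is binomial with $\lfloor r/2\rfloor$ trials and success probability $r/(8d)$. We have $\E J\ge r^2/(24d)\ge s+1$, and every binomial variable satisfies $\Prob(J\ge\lfloor\E J\rfloor)\ge1/2$ \cite{KB}.

\emph{Case $d<r$.} We use Lemma~\ref{lem:classes}. The hypergeometric variable $m_0$ has mean $l/d\le b+1+s/d$ and variance
\[
\frac ld\Big(1-\frac1d\Big)\frac{n-l}{n-1}\ge\frac r{8d}.
\]
It is distributed as a sum of independent Bernoulli variables \cite{VM}. The Berry--Esseen theorem therefore gives
\[
\Prob(m_0\ge b)\le\tfrac12+C_0(1+s/d)\sqrt{d/r}\le\tfrac12+C_0\big(\sqrt{d/r}+c\big).
\]
For small $c$ and $r/d\ge C_1$ this is at most $0.7$, and $0.7^d<1/2$.

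If $r/d<C_1$ and $d\ge8$, then \eqref{eq:empty} gives $\Prob(m_0=0)\ge(1-4/d)^l\ge e^{-12C_1}$. Thus $\Prob(m_0\ge b)^d\le1/2$ for $d\ge C_2$. In the remaining cases $d<C_2$ and $r<C_1C_2$. These do not occur for small $c$, because $c\sqrt{rd}\ge1$.
\end{proof}

\section{Near-Optimality of the Lower Bounds}\label{sec:upper}

In this section we show that no set $S$ is much worse than those above. We add samples one at a time and track the fraction of columns that would increase the rank, as in the analysis of symmetric erasure codes \cite{K}. The main new step is to average the squared distance to the current span over all Galois conjugates. This keeps the support of the distance function and suppresses its Fourier coefficients of large order.

Fix $2\le r<n$, $0<\delta<1$ and $S\subset\Zn$ with $|S|=r$. Let $\Xi$ be the set of elements of $\Zn$ of additive order at most $r$. Put
\begin{equation}\label{eq:param}
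M:=|\Xi|=\sum_{d\mid n,\ d\le r}\varphi(d),\qquad
h:=\max_{d\mid n,\ d>r}\frac{r^2}{\varphi(d)},\qquad
L:=\log\frac{2r}\delta .
\end{equation}

\subsection{An uncertainty inequality from Galois averaging}

For a function $f$ on $\Zn$, let $\mean f$ be its mean and let $\hat f(\xi)$ be the mean of $f(x)\omega^{-\xi x}$. Write $\avg_a$ for the average over the units $a$ of $\Zn$.

Let $v_x=(\omega^{\alpha x})_{\alpha\in S}$. For any $T\subset\Zn$, let $\Pi_T$ be the orthogonal projector onto $\{v_t:t\in T\}^\perp$, and define
\[
\kappa_T:=\rank\Pi_T=r-\rank F_{S,T},\qquad
\lambda_T(x):=\|\Pi_Tv_x\|^2,\qquad
\Lambda_T(x):=\avg_a\lambda_{aT}(ax).
\]
Let $B_T$ be the support of $\lambda_T$, and let $\mu_T:=|B_T|/n$. Adding $x$ to $T$ lowers $\kappa_T$ by one if $x\in B_T$, and leaves it unchanged otherwise. The function $\lambda_T$ takes values in $[0,r]$ and can only decrease when $T$ grows. Since the mean of $v_xv_x^\He$ is the identity,
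\begin{equation}\label{eq:trivial}
\kappa_T=\mean{\lambda_T}\le r\mu_T .
\end{equation}
This inequality alone gives the usual sample size of order $r\log r$. The next two lemmas improve it.

\begin{lemma}[Galois averaging]\label{lem:galois}
The function $\Lambda_T\ge0$ has support $B_T$ and mean $\kappa_T$, and
\[
\sum_{\xi\notin\Xi}|\hat\Lambda_T(\xi)|^2\le h\,\kappa_T .
\]
\end{lemma}

\begin{proof}
For a unit $a$, the automorphism $\omega\mapsto\omega^a$ of $\mathbb Q(\omega)$ maps $v_x$ to $v_{ax}$ and preserves ranks. Hence $\kappa_{aT}=\kappa_T$ and $B_{aT}=aB_T$, which proves the first two claims.

We have $\hat\lambda_{aT}(\xi)=\sum_{\alpha'-\alpha=\xi}\Pi_{aT}(\alpha,\alpha')$, where $\alpha,\alpha'$ range over $S$. Let $\nu(\xi)$ be the number of terms in this sum, and let $\psi_a(\xi)$ be the sum of their squared moduli. Then $\sum_\xi\nu(\xi)=r^2$ and $\sum_\xi\psi_a(\xi)=\|\Pi_{aT}\|_F^2=\kappa_T$. Two applications of Cauchy--Schwarz give
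\[
|\hat\Lambda_T(\xi)|^2=\big|\avg_a\hat\lambda_{aT}(a^{-1}\xi)\big|^2
\le\avg_a\nu(a^{-1}\xi)\cdot\avg_a\psi_a(a^{-1}\xi).
\]
If $\xi$ has order $d>r$, then $a^{-1}\xi$ is uniform on the $\varphi(d)$ elements of order $d$. So the first factor is at most $r^2/\varphi(d)\le h$. The second factor, summed over all $\xi$, equals $\kappa_T$.
\end{proof}

To treat the frequencies in $\Xi$, put $e_x=(\omega^{\xi x})_{\xi\in\Xi}$ and
\[
G_T:=\frac1n\sum_x\lambda_T(x)e_xe_x^\He\in\mathbb C^{M\times M},\qquad
\beta_T:=\avg_a\|G_{aT}\|_2 .
\]
Then $0\preceq G_T\preceq rI$, and $G_T$ has trace $M\kappa_T$. Adding one point to $T$ therefore lowers $G_T$ by a matrix between $0$ and $MI$. In particular, $\beta_T$ can only decrease when $T$ grows.

\begin{lemma}[Uncertainty inequality]\label{lem:uncertainty}
Every $T\subset\Zn$ satisfies $\kappa_T\le(\sqrt{\beta_T}+\sqrt h)^2\mu_T$.
\end{lemma}

\begin{proof}
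Split the indicator of $B_T$ as $g+g'$, where $g$ has its frequencies in $\Xi$ and $g'$ has its frequencies outside $\Xi$. Both functions are real, and $\mean{g^2}+\mean{g'^2}=\mu_T$. The set $\Xi$ is invariant under units, so $g_a(x)=g(a^{-1}x)$ also has its frequencies in $\Xi$. Consequently,
\[
\mean{\Lambda_Tg^2}=\avg_a\mean{\lambda_{aT}g_a^2}\le\avg_a\|G_{aT}\|_2\mean{g_a^2}\le\beta_T\mu_T .
\]
We apply Cauchy--Schwarz with weight $\Lambda_T$ to $g$, and Parseval's identity with Lemma~\ref{lem:galois} to $g'$. This gives
\[
\kappa_T=\mean{\Lambda_Tg}+\mean{\Lambda_Tg'}\le\sqrt{\kappa_T\beta_T\mu_T}+\sqrt{h\kappa_T\mu_T}.\qedhere
\]
\end{proof}

\subsection{The sampling process}

Let $t_1,t_2,\dots$ be independent and uniform in $\Zn$. Put $T_j=\{t_1,\dots,t_j\}$, with $T_j=\emptyset$ for $j\le0$. Let $T_j^{(i)}$ be the same set formed without the draw $t_i$. For $l\le n$, the set $T_l$ can be extended at random to a uniform set of size $l$. It is therefore enough to bound $\Prob(\kappa_{T_l}>0)$.

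Put $K_j=\E\kappa_{T_j}$. Translation by $y$ multiplies all vectors $v_x$ by one unitary diagonal matrix, so $\lambda_{T+y}(x+y)=\lambda_T(x)$. As the law of $T_j$ is translation invariant, we have for $j\ge0$
\begin{equation}\label{eq:means}
\E\lambda_{T_j}(x)=K_j\ \text{ for all }x,\qquad \E G_{T_j}=K_jI,\qquad K_j-K_{j+1}=\E\mu_{T_j}.
\end{equation}
Also, $aT_j$ has the same law as $T_j$ for every unit $a$. Define
\[
w:=h+4\sqrt{MrL}.
\]
In the next two lemmas we assume $w<r$ and put $m:=r+\lceil w\log(er/w)\rceil$. Then $M\le r$, $w\ge4$ and $m\le2r$.

\begin{lemma}[Almost full rank]\label{lem:bulk}
It holds that $K_m\le w$.
\end{lemma}

\begin{proof}
We use the Efron--Stein inequality \cite[Theorem~3.1]{BLuM}. It states that $\E|Z-\E Z|^2\le\sum_i\E|Z-Z_i|^2$ if $Z$ and $Z_i$ are functions of independent variables and $Z_i$ does not involve the $i$-th one. By monotonicity of $\lambda_T$,
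\[
\big|\hat\lambda_{T_j^{(i)}}(\xi)-\hat\lambda_{T_j}(\xi)\big|\le\kappa_{T_j^{(i)}}-\kappa_{T_j}\in\{0,1\}.
\]
The value $1$ occurs for at most $r$ indices $i$, because such an index belongs to every basis chosen from $v_{t_1},\dots,v_{t_j}$. So $\hat\lambda_{T_j}(\xi)$ has variance at most $r$. By \eqref{eq:means}, its mean is $K_j$ for $\xi=0$ and zero otherwise. Convexity and invariance under units now give
\[
\E\sum_{\xi\in\Xi}|\hat\Lambda_{T_j}(\xi)|^2\le\E\sum_{\xi\in\Xi}|\hat\lambda_{T_j}(\xi)|^2\le K_j^2+Mr .
\]
By Cauchy--Schwarz, Parseval's identity and Lemma~\ref{lem:galois},
\[
K_j^2\le\E\mu_{T_j}\cdot\E\mean{\Lambda_{T_j}^2}\le(K_j-K_{j+1})(K_j^2+hK_j+Mr).
\]
Suppose that $K_m>w$. For each $0\le j<m$, the decreasing function $1+h/u+Mr/u^2$ then has integral at least $1$ over $[K_{j+1},K_j]$. Summing, and using $h\le w$ and $Mr\le w^2$, we get
\[
m\le\int_w^r\Big(1+\frac hu+\frac{Mr}{u^2}\Big)\,\mathrm du<r+w\log\frac rw+w\le m,
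\]
a contradiction.
\end{proof}

The remaining rank deficiency could be concentrated on a few residue classes, where new samples rarely fall. We exclude this by bounding $\beta_{T_m}$, for which we recall the matrix Freedman inequality.

\begin{proposition}[{\cite[Theorem~1.2]{TF}}]\label{prop:freedman}
Let $(Z_i)$ be a martingale of Hermitian $M\times M$ matrices with $Z_i-Z_{i-1}\preceq bI$. Let $V_i=\sum_{j\le i}\E_{j-1}(Z_j-Z_{j-1})^2$, where $\E_j$ is the conditional expectation at time $j$. Then, for $t,v>0$,
\[
\Prob\big(\exists i:\ \lambda_{\max}(Z_i-Z_0)\ge t,\ \|V_i\|_2\le v\big)\le M\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).
\]
\end{proposition}

\begin{lemma}[The deficiency is spread out]\label{lem:spread}
It holds that $\Prob(\beta_{T_m}>5w)<\delta/2$.
\end{lemma}

\begin{proof}
We average $G_{T_j}$ over time, so that the variance can be bounded in terms of the average itself. Let $\theta=w/(w+1)$, and let $\rho_j=(1-\theta)\theta^{m-j}$ for all integers $j\le m$. Then $\sum_j\rho_j=1$ and $\sum_j\rho_j(m-j)=w$. Put
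\[
Z:=\sum_{j\le m}\rho_jG_{T_j}\succeq G_{T_m},\qquad Z_i:=\E_iZ,
\]
where $\E_i$ conditions on $t_1,\dots,t_i$. Since $K_j\le K_m+m-j$, Lemma~\ref{lem:bulk} and \eqref{eq:means} give $Z_0\preceq2wI$.

For $1\le i\le m$ let
\[
H_i:=\sum_{j=i}^m\rho_j\big(G_{T_j^{(i)}}-G_{T_j}\big),\qquad\text{so that}\quad 0\preceq H_i\preceq MI .
\]
The matrix $Z+H_i$ does not involve $t_i$. Hence $Z_i-Z_{i-1}=\E_{i-1}H_i-\E_iH_i\preceq MI$, and
\[
\E_{i-1}(Z_i-Z_{i-1})^2\preceq\E_{i-1}(\E_iH_i)^2\preceq M\,\E_{i-1}H_i .
\]
For $j\ge i$, the sets $T_j^{(i)}$ and $T_{j-1}$ have the same law given $t_1,\dots,t_{i-1}$. Using this, adding the positive semidefinite terms with $j<i$, and shifting the index, we obtain
\[
\E_{i-1}H_i\preceq\E_{i-1}\sum_{j\le m}\rho_j\big(G_{T_{j-1}}-G_{T_j}\big)\preceq(\theta^{-1}-1)Z_{i-1}=\frac1wZ_{i-1}.
\]

Suppose that $\|G_{T_m}\|_2>4w$. Then there is a first $i\le m$ with $\|Z_i\|_2>4w$. At this time $\lambda_{\max}(Z_i-Z_0)\ge2w$ and $\|V_i\|_2\le4Mm\le8Mr$. Proposition~\ref{prop:freedman} yields
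\[
\Prob(\|G_{T_m}\|_2>4w)\le M\exp\Big(-\frac{2w^2}{8Mr+2Mw/3}\Big)\le r\exp\Big(-\frac{w^2}{5Mr}\Big)\le re^{-3L}.
\]
Each $G_{aT_m}$ has the law of $G_{T_m}$ and norm at most $r$. By convexity, $\E(\beta_{T_m}-4w)_+\le r^2e^{-3L}<\delta/2$. Markov's inequality and $w\ge1$ finish the proof.
\end{proof}

These lemmas combine to a rank theorem for Fourier matrices of every order.

\begin{theorem}\label{thm:upper}
Let $2\le r<n$ and $0<\delta<1$, and let $M,h,L$ be as in \eqref{eq:param}. Any $r$ fixed rows and $l\le n$ uniformly chosen columns of $F$ form a matrix of rank $r$ with probability greater than $1-\delta$, provided that $l-r\ge\lfloor14L(h+4\sqrt{MrL})\rfloor$. Hence
\[
s_\delta(n,r)\le14L\big(h+4\sqrt{MrL}\big).
\]
If $M=1$, then also $s_\delta(n,r)\le(2h+1)L$.
\end{theorem}

\begin{proof}
For the first part it suffices to find an integer $l\le r+14wL$ with $\Prob(\kappa_{T_l}>0)<\delta$. The bound on $s_\delta$ then follows from Proposition~\ref{prop:reduction}, or from $s_\delta\le n-r$ if $l>n$.

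If $w\ge r$, then \eqref{eq:trivial} gives $K_j\le re^{-j/r}$, and $l=\lceil rL\rceil$ works.

Let $w<r$, and condition on $t_1,\dots,t_m$ with $\beta_{T_m}\le5w$. For all $j\ge m$, Lemma~\ref{lem:uncertainty} gives $\kappa_{T_j}\le(\sqrt5+1)^2w\mu_{T_j}\le11w\mu_{T_j}$. Each further draw thus multiplies the expected deficiency by at most $1-1/(11w)$. At $l=m+\lceil11wL\rceil$ the expected deficiency is at most $re^{-L}=\delta/2$. Together with Lemma~\ref{lem:spread}, the failure probability is less than $\delta$. Moreover,
\[
l\le r+w\log r+w+11wL+2\le r+14wL.
\]

Now let $M=1$. Lemma~\ref{lem:galois} and Cauchy--Schwarz give $\kappa_T^2\le\mu_T(\kappa_T^2+h\kappa_T)$. While the deficiency is $i\ge1$, a draw therefore lowers it with probability at least $i/(i+h)$. The number of wasted draws before full rank is stochastically dominated by a sum $J$ of independent geometric variables on $\{0,1,\dots\}$ with means $h/i$, $1\le i\le r$. For $z=1+1/(2h)$,
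\[
\E z^J=\prod_{i=1}^r\Big(1-\frac1{2i}\Big)^{-1}\le\prod_{i=1}^r\Big(1+\frac1i\Big)=r+1 .
\]
As $\log z\ge1/(2h+1)$, we get $\Prob(J>(2h+1)L)\le(r+1)e^{-L}<\delta$.
\end{proof}

A bound of the type given for $M=1$ can also be derived from Meshulam's inequality \cite{Me}. We now compare the upper and the lower bound.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for $2\le r\le\min(n^{5/6},n/2)$ and $0<\delta\le1/2$,
\[
\lfloor c\,\Delta(n,r)\rfloor\ \le\ s_\delta(n,r)\ \le\ C\sqrt{\tau(n)}\,\log^{3/2}\!\Big(\frac r\delta\Big)\,\big(\Delta(n,r)+1\big).
\]
In particular, for fixed $\delta$ and uniformly in this range, $s_\delta(n,r)+1=n^{o(1)}(\Delta(n,r)+1)$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For prime $n$, Chebotarev's theorem \cite{Tao} gives $s_\delta=0$. Let $n$ be composite, and let $d_-\le r<d_+$ be consecutive divisors of $n$. Then
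\[
M\le\tau(n)d_-,\qquad h\le\frac n{\varphi(n)}\frac{r^2}{d_+}\le2\sqrt{\tau(n)}\,\frac{r^2}{d_+}.
\]
Here we used $\varphi(d)/d\ge\varphi(n)/n$ for $d\mid n$, and $p/(p-1)\le\sqrt2$ for primes $p\ge5$.

If $d_+<n$, then $r^2/d_+\le\Delta$ by \eqref{eq:Delta}. If $d_+=n$, then $d_-\ge\sqrt n$, and $r\le n^{5/6}$ gives $r^2/n\le\sqrt{rd_-}\le\Delta$. In both cases $h\le2\sqrt{\tau(n)}\,\Delta$.

If $d_->1$, then $\sqrt{Mr}\le\sqrt{\tau(n)}\,\Delta$, and the first bound of Theorem~\ref{thm:upper} applies. If $d_-=1$, then $M=1$, and the second bound applies. The last claim follows from $\tau(n)=n^{o(1)}$.
\end{proof}

\section{Influence of the Snapshot Count on the Error Bounds}\label{sec:consequences}

We first return to the choice $s=0$ in \cite{H}.

\begin{corollary}\label{cor:false}
Let $n$ be composite and $C_3n^{1/4}\le l\le n/2$. For all $k\le l$, $q\ge0$ and $A<\infty$, the bound \eqref{eq:bound} with $r=l$ has worst-case failure probability at least $1/2$. Hence \cite[Theorem~2]{H} fails for all such $n,l$ and all $k\ge5$ that satisfy \eqref{eq:range}.
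\end{corollary}

\begin{proof}
The least prime factor of $n$ is at most $\sqrt n$. So $\Delta(n,l)\ge\min(\sqrt l,l^2/\sqrt n)\ge1/c$ if $C_3$ is large, and Theorem~\ref{thm:lower} gives $s_{1/2}(n,l)\ge1$.
\end{proof}

The gap in the proof in \cite{H} is the estimate of $\|\Omega_1^\dagger\|_2$. It is taken from \cite[Proposition~1]{H}, which concerns a matrix with $k$ rows, whereas for $s=0$ the matrix $\Omega_1$ has $l$ rows. The quasi-optimality result \cite[Theorem~1]{H} is not affected by this.

A valid replacement is obtained by choosing $r\ge k$ so that \eqref{eq:range} holds with $r$ in place of $k$. In our normalization, \cite[Proposition~1]{H} then gives $\|\Omega_1^\dagger\|_2^2\le6n/l$ with failure probability at most $2/r$. By Lemma~\ref{lem:fast}, the bound \eqref{eq:bound} holds on this event with the original constant $A=6kn/l$. For $l\ge\log^2n$, this allows $r$ of order $l/\log l$. For powers of two, the coupon collector example shows that this order is the best possible, whatever the constant.

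\begin{corollary}\label{cor:two}
If $n$ is a power of two, $l\to\infty$, $l=o(n)$ and $3l/\log l\le r\le l$, then $\Pf(n,l,r)\to1$.
\end{corollary}

\begin{proof}
Choose a power of two $d$ between $1.5\,l/\log l$ and $3l/\log l$. By \eqref{eq:empty}, $d\,\Prob(m_0=0)\ge d\,l^{-2/3-o(1)}\to\infty$. Now apply Lemma~\ref{lem:classes}.
\end{proof}

The loss is visible at practical sizes. The experiments in \cite{H} use $n=16500=375\cdot44$. For $k=10$, the least sketch size allowed by \eqref{eq:range} is $l=1549$. Lemma~\ref{lem:classes} with $d=375$ gives
\[
\Pf(16500,1549,375)\ge1-\exp\Big(-375\Big(1-\frac{44}{14951}\Big)^{1549}\Big)>0.97 .
\]
So \cite[Theorem~2]{H} asserts a rate set by $\sigma_{1550}$ with failure probability $0.2$, while even a rate set by $\sigma_{376}$ has worst-case failure probability above $0.97$. This concerns the matrices of Lemma~\ref{lem:slow} and does not conflict with the good results reported there for the wave equation.

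Most snapshot counts behave very differently from powers of two.

\begin{corollary}\label{cor:typical}
The upper density of the set $\{n>r:\ s_{1/r}(n,r)>r/\log r\}$ tends to zero as $r\to\infty$.
\end{corollary}

\begin{proof}
Erd\H{o}s \cite{Er} proved that the density of the integers with a divisor in $(y,y^{1+\varepsilon}]$ tends to zero if $y\to\infty$ and $\varepsilon\to0$; see also \cite{Fo}. Outside a set of density $o(1)$, the integer $n$ therefore has no divisor in $(r/\log^7r,\ r\log^7r]$. Since $\varphi(d)\ge c\,d/\log\log d$ for large $d$, such $n$ satisfy $h=O(r/\log^6r)$.

For these $n$, the number $M$ is the sum of $\varphi(d)$ over the divisors $d\le r/\log^7r$. The mean of this sum over all integers is $\sum_{d\le r/\log^7r}\varphi(d)/d\le r/\log^7r$. Hence $M\le r/\log^6r$ outside a further set of upper density at most $1/\log r$. Theorem~\ref{thm:upper} now gives $s_{1/r}(n,r)=O(r/\log^{3/2}r)$.
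\end{proof}

\section{Conclusion and Outlook}\label{sec:conclusion}

We have bounded from both sides the number of extra samples that the rcSVD needs for quasi-optimality, or for a prescribed convergence rate, with a finite constant. For $2\le r\le\min(n^{5/6},n/2)$ and fixed failure probability at most $1/2$, it is $\Delta(n,r)$ up to an additive constant and a factor $n^{o(1)}$. For powers of two, the index $l+1$ in the power iteration bound of \cite{H} has to be lowered to order $l/\log l$ when $l=o(n)$. For most $n$, in the sense of Corollary~\ref{cor:typical}, only a vanishing fraction of the samples is lost.

Two questions remain open. The first is whether the factor $\sqrt{\tau(n)}$ and the restriction $r\le n^{5/6}$ can be removed from Theorem~\ref{thm:main}. The second is the size of the best constant $A$ near the threshold. The constant in Lemma~\ref{lem:fast} is far too large for practical use, and our argument does not control it, because Galois conjugation preserves ranks but not singular values.

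\end{document}
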